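# Tight Logarithmic Bounds on the Number of Spare Vehicles for Uncapacitated Routing and Scheduling Problems with General Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many spare vehicles a polynomial time algorithm needs in order to attain the optimal cost of a fleet of $m$ vehicles, when each of $n$ customers has a piecewise linear, possibly non-convex, time penalty. Vehicles are uncapacitated, service times are positive, and one departure from and one return to the depot are waived for each spare vehicle. If distances and travel times depend on the destination only through one of $K$ types, we show that $O(K\log(2n/K))$ spare vehicles suffice, whatever the value of $m$. Unless P = NP, $\frac{K}{21}\log_2(n/K)$ spare vehicles do not suffice, both for fixed $K$ and for $K=\Theta(n^\gamma)$ with $0<\gamma<1$. For parallel machine scheduling, the answer is therefore $\Theta(\log n)$ spare machines. The upper bound extends the logarithmic additive guarantee known for bin packing to general time windows, and the lower bound needs only two windows per job. We also give bounds that do not depend on $n$ for parallel machine scheduling and for production scheduling with equal lots.

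**Keywords:** additive approximation, discrepancy, general time windows, machine minimization, resource augmentation, vehicle routing problem.

## Introduction

The *vehicle routing problem with general time windows* (VRPGTW) was introduced by Ibaraki et al. (2005). Every customer charges a piecewise linear penalty on the time at which its service begins. The penalty need not be convex or continuous, so a customer may offer several time slots. Ibaraki et al. developed local search algorithms for this model and applied them also to a *parallel machine scheduling problem* (PMP) and to a production scheduling problem with setups.

In this model the fleet size $m$ is fixed, and deciding whether all windows can be met is NP-complete. A natural remedy is to enlarge the fleet slightly. Indeed, Ibaraki et al. reran two benchmark instances with one more vehicle after a search had found no feasible solution in 2000 seconds. This suggests the following question. *How many spare vehicles are needed to guarantee that the optimal cost for $m$ vehicles can be reached in polynomial time?*

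Both scheduling applications have a feature that makes a precise answer possible: the cost and duration of a trip depend only on the *type* of its destination. PMP has one type, and the production problem has one type for each product. Let $K$ be the number of types and $n$ the number of customers. We assume uncapacitated vehicles and positive service times, and we do not charge the depot trips of spare vehicles (see Section 1). Our results are as follows.

1. A deterministic polynomial time algorithm attains the optimal cost with $O(K\log(2n/K))$ spare vehicles (Theorem 3.2).
2. Unless P = NP, this is best possible up to a constant factor, for every fixed $K$ and for $K=\Theta(n^\gamma)$ with $0<\gamma<1$. With $\frac K{21}\log_2(n/K)$ spare vehicles, the cost cannot be approximated within any finite ratio (Theorem 4.2).
3. For PMP, $O(\log(2m\Delta))$ spare machines suffice, where $\Delta$ is the ratio of the longest to the shortest processing time (Theorem 3.3). For any instance whose customers form $k$ classes, with members of a class differing only in their penalties, $O(k)$ spare vehicles suffice (Theorem 3.4). Both bounds are also best possible up to a constant factor unless P = NP.

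The closest earlier work concerns hard windows on identical machines, known as *machine minimization*. Randomized rounding (Raghavan and Thompson 1987) uses $m+O(\sqrt{m\log n}+\log n)$ machines and gives the approximation ratio $O(\log n/\log\log n)$. Better ratios are known when each job has a single window (Chuzhoy et al. 2004); see Mohammadi and Salavatipour (2026) for a recent account. For several windows, Chuzhoy and Naor (2006) proved that the ratio is $\Omega(\log\log n)$ unless NP $\subseteq$ DTIME$(n^{O(\log\log\log n)})$. Our results determine the best *additive* error for machine minimization with several windows as $\Theta(\log n)$. The upper bound improves on randomized rounding when $m$ grows faster than $\log n$. We know of no earlier logarithmic lower bound on the additive error.

When all jobs have the same window, the problem is bin packing. There Karmarkar and Karp (1982) obtained the additive error $O(\log^2 m)$, which Hoberg and Rothvoss (2017) reduced to $O(\log m)$. Theorem 3.3 has the latter bound as a corollary. Our lower bound does not apply to bin packing.

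The upper bound rests on a formulation in which every variable affects only two sequences of prefix sums. It counts the shortage of vehicles over time, as in the fleet sizing models of Levin (1971) and Gertsbach and Gurevich (1977). We round it by adapting the linear algebraic method of Beck and Fiala (1981), in the form used by Bohus (1990) for the discrepancy of permutations. That discrepancy was related to bin packing, through a different formulation, by Eisenbrand, Pálvölgyi and Rothvoß (2013).

The lower bound starts from a tree of nested jobs, a familiar source of integrality gaps (e.g., Chuzhoy et al. 2004). The new step is to make such a tree store a Boolean value that can still be read when logarithmically many machines are added.

## 1 Problem

In this section, we define the problem and say what a spare vehicle is. All logarithms written $\log$ have base 2.

There are a depot $0$, customers $1,\dots,n$, and $m\le n$ identical vehicles without capacity limits. The customers are partitioned into $K$ nonempty *types*. We write $a(i)$ for the type of customer $i$ and $n_a$ for the number of customers of type $a$. The remaining data, encoded in binary, are:

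- an integer horizon $H$;
- an integer service time $u_i\ge1$ for each customer $i$;
- a rational distance $d_{ib}\ge0$ and an integer travel time $t_{ib}\ge0$ from $i\in\{0,\dots,n\}$ to any customer of type $b\in\{1,\dots,K\}$, or to the depot if $b=0$;
- a penalty function $p_i:[0,H]\to[0,+\infty]$ for each $i\in\{0,\dots,n\}$.

Each $p_i$ is lower semicontinuous and piecewise linear, with integer breakpoints and rational coefficients. Pieces of value $+\infty$ are allowed. Arbitrary distances and travel times are covered by taking $K=n$.

A *route* is a nonempty sequence of customers with start times $s_i\in[0,H]$ such that $s_j\ge s_i+u_i+t_{i,a(j)}$ whenever $j$ directly follows $i$. It pays $p_i(s_i)$ for each customer and $d_{i,a(j)}$ for each such pair. It also has two legs.

- The *initial leg*, to the first customer $j$, requires $s_j\ge t_{0,a(j)}$ and costs $d_{0,a(j)}$.
- The *final leg*, from the last customer $i$, costs $d_{i0}+\bar p_0(s_i+u_i+t_{i0})$.

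Here
$$\bar p_0(t)=\min_{t\le t'\le H}p_0(t')$$
is the least penalty for returning at time $t$ or later, and $\bar p_0(t)=+\infty$ for $t>H$. Note that $\bar p_0$ is nondecreasing.

A *solution* consists of at most $m$ routes that together contain each customer exactly once. Unused vehicles cost nothing. We denote the minimum cost by OPT and assume that it is finite. PMP is the case with $K=1$ in which all distances and travel times vanish. We then speak of jobs and machines.

A *solution with $r$ spare vehicles* consists of at most $m+r$ routes containing each customer exactly once, in which at most $r$ initial legs and at most $r$ final legs are omitted. An omitted leg imposes neither a cost nor a constraint. Some such waiver is necessary, since charging for trips to a remote depot would simply forbid the use of spare vehicles.

**Remark 1:** Suppose that no detour through other customers is faster than a direct trip from or to the depot. Setting $p_i=+\infty$ outside $[t_{0,a(i)},\,H-u_i-t_{i0}]$ then leaves OPT unchanged. After this change, the omitted legs can be restored at an additional cost of at most
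$$r\bigl(\max_b d_{0b}+\max_i d_{i0}+p_0(H)\bigr).$$
For scheduling problems with free depot trips and $p_0\equiv0$, this amount is zero, and we obtain an ordinary schedule on $m+r$ machines.

**Remark 2:** Capacities are excluded for a reason. PMP with hard capacities contains two-dimensional vector packing, which has no asymptotic approximation scheme unless P = NP, even on instances with $n=O(m)$ (Woeginger 1997, Ray 2024). No logarithmic bound is possible there.

## 2 Selection of start times and destinations

In this section, we replace routes by independent choices, one for each customer and each vehicle. Section 2.1 shows how routes are recovered from such choices, and Section 2.2 solves the fractional version of the problem.

### 2.1 Options, demands and supplies

Customers and vehicles are both called *agents*, and we let $N=n+m$. Each agent has a set of *options*.

An option $(i,s,b)$ of customer $i$ specifies an integer start time $s\in[0,H]$ and a destination $b\in\{0,\dots,K\}$. It creates a *demand* of type $a(i)$ at time $s$.

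- If $b\ge1$, it costs $p_i(s)+d_{ib}$ and creates a *supply* of type $b$ at time $s+u_i+t_{ib}$.
- If $b=0$, it costs $p_i(s)+d_{i0}+\bar p_0(s+u_i+t_{i0})$ and creates no supply.

An option $(v,b)$ of vehicle $v$ with $b\ge1$ costs $d_{0b}$ and creates a supply of type $b$ at time $t_{0b}$. The option $(v,0)$ costs nothing and creates nothing. We discard all options with infinite cost or with a supply later than $H$.

A *selection* is a nonnegative vector $x$, indexed by the options, whose entries sum to one for every agent. Its cost $c(x)$ is defined linearly. For a set $A$ of options, $x(A)=\sum_{o\in A}x_o$ is the *mass* of $A$. Let $D_a(\tau;x)$ and $S_a(\tau;x)$ be the masses of the options that create, respectively, a demand and a supply of type $a$ at time $\tau$ or earlier. Thus $D_a(H;x)=n_a$. The *violation* of type $a$ is
$$e_a(x)=\max\Bigl\{\max_{\tau=0,\dots,H}\bigl(D_a(\tau;x)-S_a(\tau;x)\bigr),\ \ S_a(H;x)-D_a(H;x)\Bigr\}\ \ge 0. \tag{1}$$

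**Lemma 2.1** (a) There is an integral selection of cost at most OPT whose violations are all zero.

(b) From any integral selection $y$, one can construct in polynomial time a solution of cost at most $c(y)$ with $2\sum_a e_a(y)$ spare vehicles.

**Proof:** (a) We first show that some optimal solution has integer times. Take an optimal solution, including the return times that attain $\bar p_0$. Fix each time that is an integer, and confine every other time to the closed interval between its two neighboring integers. In the interior of this interval the penalty is affine, and by lower semicontinuity it does not exceed that affine function at the endpoints. Minimizing the sum of these affine functions for the given routes is a linear program with difference constraints and integer data. It has an integral optimum.

Now let every agent choose the type of its successor as its destination, or $0$ if it has no successor. Each supply is paired with the demand of that successor, which has the same type and is no earlier. This pairing is a bijection, so all violations vanish.

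(b) Fix a type $a$, let $e=e_a(y)$, and sort its demands and its supplies by time. By (1), for $1\le h\le n_a-e$ the $h$th supply exists and is no later than the $(h+e)$th demand. Match these two. At most $e$ demands remain unmatched. Since there are at most $n_a+e$ supplies, at most $2e$ supplies remain unmatched.

For every matched pair, let the owner of the demand succeed the owner of the supply. This respects the travel and service times. Since $u_i\ge1$, start times strictly increase from one customer to the next, so the links form disjoint paths. We discard the paths that contain no customer.

Each remaining path begins with a vehicle, or with a customer whose demand is unmatched. In the latter case we omit its initial leg. It ends with a customer of destination $0$, or with a customer whose supply is unmatched. In the latter case we omit its final leg. The counts are as claimed, and every cost incurred is included in $c(y)$. □

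### 2.2 Computing a fractional selection

Both the number of options and the number of expressions in (1) may be exponential in the input size. We handle this by the multiplicative weights method (see Arora, Hazan and Kale 2012), storing the weights as step functions of time.

Index the $R=K(H+2)$ linear expressions that occur in (1) by $\rho$, and denote them by $g_\rho(x)=\sum_o g_{\rho o}x_o$. Then $g_{\rho o}\in\{-1,0,1\}$, and $|g_\rho(x)|\le N$ for every selection. Let $\eta=1/(2N^2)$ and $T=4N^2\lceil\log R\rceil$.

**Algorithm FRAC**

**Step 1** Let $w_\rho:=1$ for all $\rho$, and let $h:=1$.

**Step 2** Find a basic optimal solution of the linear program that minimizes $c(x)$ over all selections satisfying $\sum_\rho w_\rho g_\rho(x)\le0$.

**Step 3** If an agent is split between two options, give it the cheaper one. Call the resulting integral selection $y^h$.

**Step 4** Let $w_\rho:=w_\rho\,(1+\eta g_\rho(y^h))$ for all $\rho$. If $h<T$, increase $h$ by one and return to Step 2. Otherwise output $x=\frac1T\sum_{h=1}^T y^h$.

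**Lemma 2.2** FRAC can be implemented in polynomial time. Its output has at most $NT$ positive entries and satisfies $c(x)\le\mathrm{OPT}$ and $e_a(x)\le3$ for all $a$.

**Proof:** The weights stay positive. By Lemma 2.1(a), the program in Step 2 has value at most OPT. It has $N+1$ constraints besides nonnegativity, so a basic solution splits at most one agent, between two options. Hence $c(y^h)\le\mathrm{OPT}$.

Step 3 changes each $g_\rho$ by at most 2, which gives $\sum_\rho w_\rho g_\rho(y^h)\le2\sum_\rho w_\rho$. The total weight therefore grows by a factor of at most $1+2\eta$ per iteration. Since $\ln(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le1/2$, each final weight satisfies
$$\eta T g_\rho(x)-T\eta^2N^2\ \le\ \ln w_\rho\ \le\ \ln R+2\eta T .$$
Thus $g_\rho(x)\le2+\eta N^2+(\ln R)/(\eta T)\le3$.

We turn to the running time. For a fixed type, the weight of the expression $D_a(\tau;\cdot)-S_a(\tau;\cdot)$ is a step function of $\tau$. It jumps only at the times of demands and supplies chosen in earlier iterations, of which there are at most $2NT$. Its values have $O(T\log N)$ bits.

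For fixed $i$ and $b$, the coefficient $\sum_\rho w_\rho g_{\rho,(i,s,b)}$ is formed from at most two shifted suffix sums of these step functions and a constant. The admissible values of $s$ therefore split into polynomially many integer intervals on which both this coefficient and the cost are affine in $s$. Mass in the interior of such an interval can be distributed to its endpoints without changing the objective or the constraints. Step 2 thus needs only the options at these endpoints and the vehicle options, and it becomes a linear program of polynomial size. □

From now on, $x$ denotes the output of FRAC, and options with $x_o=0$ are ignored.

## 3 Rounding

In this section, we turn $x$ into an integral selection. Section 3.1 gives the rounding algorithm, and Section 3.2 derives the main upper bound. Sections 3.3 and 3.4 treat the two scheduling problems.

### 3.1 The rounding algorithm

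A *list* is a linearly ordered set of options. Suppose that we are given a family of lists in which every option occurs at most twice. Our aim is to keep the mass of every prefix of every list nearly unchanged.

The algorithm modifies a selection $z$. An option is *floating* if $0<z_o<1$, and $f_L$ denotes the current number of floating options in list $L$. Each list carries disjoint *blocks* of options, whose masses are held constant. A list is *crowded* if it has more than $f_L/5$ blocks.

**Algorithm ROUND**

**Step 1** Let $z:=x$. Partition each list into consecutive blocks by scanning it from the left and closing a block as soon as its mass reaches 1. The last block may have smaller mass.

**Step 2** *Rebuild* every crowded list $L$: discard its blocks, and group its floating options, from the left, into $\lfloor f_L/10\rfloor$ blocks of ten. At most nine floating options are left over.

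**Step 3** If no option is floating, output $y:=z$ and halt.

**Step 4** Find a nonzero vector, supported on the floating options, whose entries sum to zero on every agent and on every block. Choose its sign so that it does not increase the cost. Move $z$ in this direction until a floating entry reaches 0 or 1, and return to Step 2.

**Lemma 3.1** ROUND outputs in polynomial time an integral selection $y$ such that $c(y)\le c(x)$ and
$$|y(P)-x(P)|\le 11+9\log\bigl(1+x(L)\bigr)$$
for every list $L$ and every prefix $P$ of $L$.

**Proof:** After Step 2 no list is crowded. Suppose that $f>0$ options are floating. An agent with a floating option has at least two of them, so the agents impose at most $f/2$ nontrivial equations in Step 4. The blocks impose at most $\sum_L f_L/5\le2f/5$ equations. The total is less than $f$, and hence the required vector exists.

Each execution of Step 4 decreases $f$. The direction solves a linear system with 0-1 coefficients, so it can be taken integral with polynomially many bits. A move multiplies a common denominator of $z$ by the absolute value of one entry of the direction. The algorithm is therefore polynomial.

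Fix a list $L$ and let $\mu=x(L)$. Step 1 creates at most $\mu+1$ blocks, each of mass less than 2. A prefix consists of whole blocks and a part of one block. Until the first rebuild of $L$, its mass thus changes by at most 2.

From any rebuild until the next one, or until termination, only the options that were floating at that rebuild can change. Those in a given prefix form whole blocks together with at most nine further options. The mass of the prefix therefore changes by at most 9 in this period.

It remains to bound the number $J$ of rebuilds of $L$. Let $\phi_j$ be the value of $f_L$ at the $j$th rebuild. Since only crowded lists are rebuilt,
$$\phi_1<5(\mu+1),\qquad \phi_{j+1}<5\lfloor\phi_j/10\rfloor\le\phi_j/2 .$$
If $J\ge2$, then $\phi_{J-1}\ge10$, and so $10\cdot2^{J-2}\le\phi_1<5(\mu+1)$. In all cases $J\le1+\log(1+\mu)$. The total change is at most $2+9J$. □

### 3.2 The number of spare vehicles

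**Theorem 3.2** For the problem of Section 1, a solution of cost at most OPT with
$$K\bigl(50+36\log(n/K+4)\bigr)$$
spare vehicles can be computed deterministically in polynomial time.

**Proof:** For each type $a$, form two lists. The *demand list* contains the options that create a demand of type $a$, ordered by the time of the demand. The *supply list* is defined in the same way for supplies. Every option occurs in at most two lists, and $D_a(\tau;\cdot)$ and $S_a(\tau;\cdot)$ are masses of prefixes.

By Lemma 2.2, both lists have mass at most $n_a+3$. Lemma 3.1 gives an integral selection $y$ with $c(y)\le\mathrm{OPT}$ and
$$e_a(y)\le3+2\bigl(11+9\log(n_a+4)\bigr).$$
The theorem follows from Lemma 2.1(b) and the concavity of the logarithm. □

### 3.3 Parallel machine scheduling

For PMP, Theorem 3.2 gives $O(\log n)$ spare machines. Since the error in Lemma 3.1 depends only on the mass of the list concerned, we can also obtain a bound that does not grow with the length of the schedule. Let $U=\max_i u_i$ and $\Delta=U/\min_i u_i$.

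**Theorem 3.3** For PMP, a solution of cost at most OPT with $O(\log(2m\Delta))$ spare machines can be computed deterministically in polynomial time.

**Proof:** Let $A_\tau$ be the set of options $(i,s,1)$ with $s\le\tau<s+u_i$. Let $B_\tau$ be the set of options $(i,s,0)$ with $s\le\tau$, and let $M$ be the set of vehicle options $(v,1)$. Then $A_H=\emptyset$, and every selection $z$ satisfies
$$D_1(\tau;z)-S_1(\tau;z)=z(A_\tau)+z(B_\tau)-z(M). \tag{2}$$
Since $e_1(x)\le3$ and $x(M)\le m$, both $x(A_\tau)$ and $x(B_\tau)$ are at most $m+3$.

Divide time into periods $[jU,(j+1)U)$. Place the options $(i,s,1)$ that start in one period in two lists, one ordered by $s$ and the other by $s+u_i$. Each of these options belongs to $A_\tau$ for at least $U/\Delta$ of the $2U$ integers $\tau\in[jU,(j+2)U)$. Their mass is therefore at most $2\Delta(m+3)$. Take $B_H$, ordered by $s$, and $M$ as two further lists, and apply ROUND.

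Only options that start in the period containing $\tau$, or in the preceding period, can belong to $A_\tau$. Each of these two periods contributes a difference of two prefix masses. Hence (2) is a signed sum of at most six prefix masses, and by Lemma 3.1 each changes by $O(\log(2m\Delta))$. The last expression in (1) is the negative of (2) at $\tau=H$. Lemma 2.1(b) completes the proof. □

**Remark 3:** Bin packing with bins of size $H$ is the case in which $p_0\equiv0$, and $p_i$ is zero on $[0,H-u_i]$ and infinite elsewhere. Let $m\ge2$ be the optimal number of bins; an algorithm can try all values of $m$. Set aside the items smaller than $H/m$, so that $\Delta\le m$, and apply Theorem 3.3. Then insert the small items greedily. If this opens a new bin, all bins but one are filled beyond $(1-1/m)H$, and at most $m+3$ bins are used. We recover the bound $m+O(\log m)$ of Hoberg and Rothvoss (2017). The argument is short because it rounds the positions of single items instead of whole packing patterns.

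### 3.4 Production scheduling with equal lots

In the production problem of Ibaraki et al. (2005), as they formulate it within VRPGTW, the lots of one product differ only in their penalty functions. More generally, call a set of customers a *class* if its members have the same type, the same service time, and the same values $d_{ib}$ and $t_{ib}$ for every $b$. The production problem has one class per product, and PMP has one class per distinct processing time.

We use the fact that the incidence matrix of the union of two laminar families is totally unimodular (Schrijver 2003, Theorem 41.11). Consequently, for any linear objective and any two laminar families of sets of options, we can compute a 0-1 vector that is no worse than $x$ and gives every set $A$ in either family the mass $\lfloor x(A)\rfloor$ or $\lceil x(A)\rceil$. The first of the two roundings below is in the spirit of Shmoys and Tardos (1993).

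**Theorem 3.4** If the customers are partitioned into $k$ classes, then a solution of cost at most OPT with $13k$ spare vehicles can be computed deterministically in polynomial time.

**Proof:** For each class $C$, let $L_C$ be the list of the options of its customers, ordered by start time. Write $c=c'+c''$, where $c'$ consists of the customer penalties $p_i(s)$. For an option $(i,s,b)$, the nonnegative cost $c''$ depends on $i$ only through its class, and it is nondecreasing in $s$. We round $x$ in two ways.

- The vector $y'$ is obtained for the objective $c'$. One family consists of the option sets of the agents. The other consists of the prefixes of the lists $L_C$.
- The vector $y''$ is obtained for the objective $c''$. One family consists of the prefixes of the lists $L_C$ and the option sets of the vehicles. The other consists of the prefixes of the supply lists.

Both vectors choose $|C|$ options from $L_C$, and $y'$ chooses one for each customer. Denote the chosen options, in list order, by $o'_1,\dots,o'_{|C|}$ and $o''_1,\dots,o''_{|C|}$. Since the two counts differ by at most one on every prefix, $o'_h$ starts no later than $o''_{h+1}$.

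We combine the two vectors into $y$ as follows. The owner of $o'_h$ keeps the start time of $o'_h$. If $h<|C|$, it takes the destination of $o''_{h+1}$. If $h=|C|$, it takes no destination and pays only its own penalty. The vehicles choose as in $y''$. Every retained supply occurs no later than in $y''$, and the total cost is at most $c'(y')+c''(y'')\le c(x)$.

Let $k_a$ be the number of classes of type $a$, and let $l_a$ be the number of classes whose unused option $o''_1$ has destination $a$. Then
$$D_a(\tau;y)\le D_a(\tau;x)+k_a,\qquad S_a(\tau;y)\ge S_a(\tau;x)-1-l_a,\qquad S_a(H;y)\le S_a(H;x)+1 .$$
Hence $\sum_a e_a(y)\le\sum_a(4+k_a+l_a)\le6k$. The construction of Lemma 2.1(b) applies, except that the $k$ customers without a destination also end their routes with an omitted leg. This gives $12k+k$ spare vehicles. □

## 4 A matching lower bound

In this section, we show that the bounds of Section 3 cannot be improved by more than a constant factor unless P = NP.

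Each job will have one or two *positions*, which are time intervals whose length is its processing time. Its penalty is the distance from its start time to the nearest left endpoint of a position. For two positions this is a function
$$p_i(t)=\min\{|t-\alpha_i|,\ |t-\alpha'_i|\}, \tag{3}$$
which has the same form as the penalties in the test instance NCONV2 of Ibaraki et al. (2005). We let $p_0\equiv0$.

A schedule has cost zero exactly when every job occupies one of its positions. The proof therefore applies equally to hard windows. Once the positions are chosen, the number of machines required equals the maximum *load*, that is, the largest number of jobs in process at one time.

### 4.1 Construction of the instances

Let $\Phi$ be a formula in conjunctive normal form with $q$ clauses, each on three distinct variables. We regard a literal as a statement "$\xi=\beta$", where $\xi$ is a variable and $\beta\in\{0,1\}$. Let $w$ be a positive integer, and set $m=2w$. For a string $\sigma\in\{0,1\}^{2w}$, let $\mathrm{maj}(\sigma)$ be its more frequent symbol, or 0 in case of a tie.

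The time axis is the concatenation of the following periods, each made of slots of unit length.

- Each variable $\xi$ has a *tree period* $T_\xi$. Its $4^w$ slots are labeled by the strings in $\{0,1\}^{2w}$ in lexicographic order, so the slots with a common prefix form an interval.
- Each variable $\xi$ has two *value periods* $V_{\xi,0}$ and $V_{\xi,1}$. Each has $4^w+q$ slots, one for every string and one for every clause.
- Each clause has a separate *clause slot*.

There are five kinds of jobs.

1. For each $\xi$ and each binary string $\pi$ of length less than $2w$, there is one *pointer job*. Its positions are the interval of $T_\xi$ with prefix $\pi0$ and the interval with prefix $\pi1$.
2. For each $\xi$ and each $\sigma\in\{0,1\}^{2w}$, there are $w$ *filler jobs*. Their positions are slot $\sigma$ of $T_\xi$ and slot $\sigma$ of $V_{\xi,\mathrm{maj}(\sigma)}$.
3. For each $\xi$, there are $w$ *long jobs*. Their positions are the whole of $V_{\xi,0}$ and the whole of $V_{\xi,1}$.
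4. For each value period, there are $w$ *fixed jobs*, whose only position is that whole period.
5. For each literal "$\xi=\beta$" of each clause $C$, there are $w$ *literal jobs*. Their positions are slot $C$ of $V_{\xi,\beta}$ and the clause slot of $C$.

The long jobs are meant to occupy the period of the false value. The difficulty is that they could split evenly between the two periods, and so represent the value $1/2$. The pointer jobs prevent this. However they are placed, they fill some slot of the tree period, and the filler jobs displaced from that slot push most of the long jobs to one side.

### 4.2 Correctness of the construction

**Lemma 4.1** (a) If $\Phi$ is satisfiable, then the jobs can be placed with maximum load at most $2w$.

(b) If the jobs can be placed with maximum load at most $2w+r$, where $0\le r<w/10$, then $\Phi$ is satisfiable.

**Proof:** (a) Take a satisfying assignment, and let $\beta$ be the value of a variable $\xi$. Place the pointer job of each string $\pi$ on the interval with prefix $\pi\beta$. The number of pointer jobs covering slot $\sigma$ is then the number of occurrences of $\beta$ in $\sigma$.

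If $\mathrm{maj}(\sigma)=\beta$, send the filler jobs of $\sigma$ to $V_{\xi,\beta}$. Otherwise $\beta$ occurs at most $w$ times in $\sigma$, and we leave them in $T_\xi$. In both cases slot $\sigma$ of $T_\xi$ has load at most $2w$.

Place all long jobs of $\xi$ in $V_{\xi,1-\beta}$. Place the jobs of true literals in their value periods and those of false literals in their clause slots. Then $V_{\xi,1-\beta}$ contains only $w$ fixed jobs and $w$ long jobs. Each slot of $V_{\xi,\beta}$ contains $w$ fixed jobs and at most $w$ others. Each clause has at most two false literals, so its clause slot has load at most $2w$.

(b) Fix a variable $\xi$. Start from the empty string, and repeatedly extend the current string $\pi$ to $\pi0$ or $\pi1$ according to the position of its pointer job. We reach a string $\sigma$ of length $2w$ whose slot in $T_\xi$ is covered by $2w$ pointer jobs. Assign to $\xi$ the value $\beta=\mathrm{maj}(\sigma)$.

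At most $r$ filler jobs of $\sigma$ can remain in $T_\xi$, so at least $w-r$ of them lie in slot $\sigma$ of $V_{\xi,\beta}$. That slot is also covered by $w$ fixed jobs. Hence at most $2r$ long jobs lie in $V_{\xi,\beta}$, and at least $w-2r$ lie in $V_{\xi,1-\beta}$. Every slot of $V_{\xi,1-\beta}$ therefore has room for at most $3r$ jobs besides its fixed and long jobs.

It follows that each false literal of a clause puts at least $w-3r$ jobs in the clause slot. If some clause had three false literals, we would have $3(w-3r)\le2w+r$, that is, $w\le10r$. The assignment therefore satisfies $\Phi$. □

### 4.3 Hardness of using fewer spare vehicles

**Theorem 4.2** It is NP-hard to distinguish between the following two cases, even if all customer penalties have the form (3) and all distances are zero:

1. $\mathrm{OPT}=0$;
2. every solution with $\frac K{21}\log(n/K)$ spare vehicles has positive cost.

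This holds for PMP, for every fixed $K$, and for a family of instances with $K=\Theta(n^\gamma)$ for every fixed rational $\gamma\in(0,1)$.

**Proof:** Let $\ell$ be the total number of variables and clauses of $\Phi$. The instance of Section 4.1 has $n_0\le3\ell w4^w$ jobs. Choose $w=20\lceil\log(3\ell)\rceil+200$. Then the instance has size polynomial in $\ell$, and
$$\log n_0\le2w+\log(3\ell)+\log w<2.1\,w .$$
Thus $\frac1{21}\log n_0<w/10$, and Lemma 4.1 proves the theorem for PMP.

For $K$ types, take $K$ copies of this instance, one for each type, and $2wK$ vehicles. Let $\Lambda$ be the length of the time axis of one copy. Let the travel time be 0 within a copy, $\Lambda$ between a copy and the depot, and $2\Lambda$ between different copies. Delay all positions by $\Lambda$ and set $H=3\Lambda$. We have $n/K=n_0$.

If $\Phi$ is satisfiable, then $2w$ vehicles serve each copy at cost zero. Conversely, a route of cost zero cannot serve two different copies. Given a solution of cost zero with $\frac K{21}\log n_0$ spare vehicles, some copy is therefore served by at most $2w+\frac1{21}\log n_0$ routes. By Lemma 4.1(b), $\Phi$ is satisfiable.

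The reduction is polynomial for fixed $K$. It is also polynomial for $K=\lceil n_0^{\gamma/(1-\gamma)}\rceil$, which gives $K=\Theta(n^\gamma)$. □

Since the optimum is zero in the first case, the theorem excludes every finite approximation ratio for the cost.

The PMP instances in the proof have $m=2w$, $\Delta\le2\cdot4^w$ and $k=2w+1$ distinct processing times, and they are hard with fewer than $w/10$ spare machines. Unless P = NP, the bounds $O(\log(2m\Delta))$ and $O(k)$ of Theorems 3.3 and 3.4 are therefore also of the best possible order. For the same reason, $\log n$ cannot be replaced by $\log m$ for general time windows, although it can be for bin packing.

## 5 Conclusion

We studied how many spare vehicles allow the optimal cost of a fixed uncapacitated fleet to be reached in polynomial time under general time windows, when the depot trips of the spare vehicles are waived. Assuming P $\ne$ NP, the answer is $\Theta(\log n)$ for parallel machines. For $K$ destination types it is $\Theta(K\log(n/K))$ in the ranges of $K$ covered by Theorem 4.2. When the customers form $k$ classes, as in production scheduling with equal lots, $O(k)$ spare vehicles suffice for any number of customers.

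These are worst-case results. We have not optimized the constants or conducted computational experiments. Our lower bound relies on non-convex penalties, and we do not know whether $o(\log n)$ spare machines suffice when all penalties are convex.
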